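\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{mydef}{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xg}{x_{goal}}
\newcommand{\ur}{\underline{r}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Quantitative Resilience of Nonlinear Driftless Systems\\ Without Fault Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative resilience $r_q$ measures the worst slowdown of a system that loses control authority over some of its actuators. Bouvier, Xu and Ornik computed it for linear driftless systems with one faulty actuator, assuming that the controller knows this actuator and its entire output. We remove both the linearity and this knowledge. Taking the worst case over initial and target states, we give an exact formula for $r_q$ for control-affine systems with box-constrained inputs and any number of faulty actuators, provided that the drift is zero or can be cancelled with some margin. We then build a controller that only samples the state, with period $h$. For every malfunction with $r_q > 0$, it comes within $O(h)$ of the target with the optimal slowdown $1/r_q$, even if the fault moves between actuators. For linear driftless systems it solves one linear program per sample and meets the reach time of the fully informed controller for each target, with a miss that the intact system would cover in time $h$. For these systems we also show that measurement errors of size $\delta$ cause a miss of only $O(\delta)$, whatever the distance travelled, and that the best constant in this bound can be exponential in the number of actuators.
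\end{abstract}

\section{Introduction}

A damaged or hijacked actuator may keep its full strength while ignoring its commands. This malfunction is called a \emph{loss of control authority} \cite{design}. A redundant system can survive it, but the healthy actuators must spend part of their effort opposing the faulty ones, and the system slows down.

Bouvier, Xu and Ornik \cite{source} measured this slowdown by the \emph{quantitative resilience} $r_q$, the smallest ratio between the reach times before and after the malfunction. Their main result \cite[Theorem~5]{source} concerns a resilient system $\dot x = Bu + Cw$ in which the faulty part $C$ is a single nonzero column. With inputs scaled to $[-1,1]$, it reads
\begin{equation}\label{eq:source}
    r_q = \frac{\lambda^* - 1}{\lambda^* + 1}, \qquad \lambda^* = \max\big\{\lambda : B\upsilon = \lambda C,\ \|\upsilon\|_\infty \leq 1\big\}.
\end{equation}
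This formula was extended to nonsymmetric bounds and to chains of integrators in \cite{quotient, integrators}, again for one actuator. For stable linear systems with a fixed target, \cite{linear} gives Lyapunov bounds on $r_q$. For nonlinear systems, \cite{energetic} approximates a related metric based on energy.

In this line of work the faulty actuators are identified and their outputs are measured. An actuation delay is allowed in \cite{delay}. The definition of $r_q$ even lets the control depend on the future of the undesirable input, and \cite{integrators, linear} point to the Isaacs equation as the obstacle to a causal theory. These assumptions are demanding, since an attacker who holds an actuator may also falsify its sensor or move to another actuator. In this work we show that the performance promised by $r_q$ needs none of them.

Part of the picture is classical. When the faulty actuators are \emph{known}, the malfunction is a differential game with separated dynamics. The Minkowski difference of the input sets describes what can be done with instantaneous readings \cite{hajek}. The guide method of Krasovskii and Subbotin \cite{KS} dispenses with readings, and its standard error estimate is $O(\sqrt h)$ for a sampling period $h$. These constructions are designed for one given game. Here a single controller must do as well as possible in every game it could be facing, without being told which one is played.

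We make four contributions.
First, we extend \eqref{eq:source} to an exact formula for control-affine systems whose drift is zero or can be cancelled with some margin, the worst case being taken over both endpoints (Theorem~\ref{thm:formula}). The system may be nonholonomic, have variable rank and lose any number of actuators.
Second, we attain this value up to a miss $O(h)$ with one sampled-data controller that knows nothing about the malfunction (Theorem~\ref{thm:nonlinear}). Under a small-time controllability condition, shrinking the period makes the arrival exact at an arbitrarily small cost in time (Corollary~\ref{cor:exact}).
Third, for linear driftless systems we match the fully informed reach time for each target and each resilient malfunction. Measured in nominal travel time, the miss is at most the sampling period plus the measurement delay (Theorem~\ref{thm:linear}).
Fourth, we determine the effect of noise on these linear systems. Errors of size $\delta$ cause a miss $O(\delta)$ independent of the distance (Theorem~\ref{thm:noise}), but on some systems every deterministic controller without readings amplifies them exponentially in the number of actuators (Theorem~\ref{thm:lower}).

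Section~\ref{sec:prelim} sets up the two problems that we solve, and Section~\ref{sec:polytopes} proves the geometric facts behind their solutions. We compute $r_q$ in Section~\ref{sec:rq}. The controllers are built in Section~\ref{sec:blind} for exact measurements and in Section~\ref{sec:noise} for noisy ones. Section~\ref{sec:examples} contains two examples, and Appendix~\ref{apx} proves the exponential lower bound.

\vspace{2mm}

\emph{Notation:} We write $[N] := \{1, \dots, N\}$. The Euclidean norm and scalar product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The vector of ones is $\mathbf 1$. The function $\sign$ acts componentwise, with $\sign 0 = 0$. All input signals are measurable.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Let $\Omega \subset \R^n$ be an open set in which trajectories are required to stay. The initial system is
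\begin{equation}\label{eq:nominal}
    \dot x = G(x, \bar u) := f(x) + \bar B(x)\bar u, \qquad x(0) = x_0, \qquad \bar u(t) \in \bar U_c := [-1,1]^N,
\end{equation}
where $f$ and the columns $b_1, \dots, b_N$ of $\bar B$ are locally Lipschitz. Any other box of inputs reduces to $\bar U_c$ by scaling the columns and moving the center of the box into $f$. The available velocities form the polytope $F(x) := G(x, \bar U_c)$. The following assumption holds throughout, except in Remark~\ref{rmk:assumption}.

\begin{assumption}\label{ass}
For every $x \in \Omega$, the origin belongs to the relative interior of $F(x)$.
\end{assumption}

Every driftless system, that is, every system with $f = 0$, satisfies Assumption~\ref{ass}.

Suppose that control is lost over a set $S \subset [N]$ of $p$ actuators. Let $C$ gather the columns of $\bar B$ indexed by $S$, and $B$ the others. The malfunctioning system is
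\begin{equation}\label{eq:split}
    \dot x = f(x) + B(x)u + C(x)w, \qquad u(t) \in U_c := [-1,1]^{N-p}, \quad w(t) \in W_c := [-1,1]^p.
\end{equation}

\begin{mydef}
The \emph{nominal} and \emph{malfunctioning reach times} are
\begin{align*}
    T_N^*(x_0, \xg) &:= \inf_{\bar u}\, \{T \geq 0 : x(T) = \xg \text{ in \eqref{eq:nominal}}\}, \\
    T_M^*(x_0, \xg; S) &:= \sup_w\, \inf_u\, \{T \geq 0 : x(T) = \xg \text{ in \eqref{eq:split}}\}.
\end{align*}
The \emph{quantitative resilience} $r_q(S)$ is the infimum of $T_N^*/T_M^*$ over the pairs $(x_0, \xg)$ with $0 < T_N^* < \infty$.
\end{mydef}

An unreachable target has an infinite reach time, and the ratio is $0$ when $T_M^* = \infty$. An infimum over an empty set of ratios is taken to be $1$.

We speak of the \emph{linear case} when $\Omega = \R^n$, $f = 0$ and $\bar B$ is constant of rank $n$. The reach times then depend only on $d := \xg - x_0$, and $r_q(S)$ is exactly the quantity of \cite{source}. Averaging a control over time shows that
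\begin{equation*}
    |d| := T_N^*(d) = \min\big\{\|\zeta\|_\infty : \bar B\zeta = d\big\}.
\end{equation*}
This is a norm, with unit ball $F$ and dual norm $\|\bar B^\top \eta\|_1$. It expresses distances in units of time.

In the definition of $T_M^*$, the control is chosen with full knowledge of $S$ and $w$. We now describe the opposite situation. The controller sends a command $\bar u(t)$ to all $N$ actuators, they deliver an input $a(t) \in \bar U_c$, and the state follows $\dot x = G(x, a)$.

\begin{mydef}
Let $\cS$ be a nonempty family of subsets of $[N]$. The malfunction is \emph{of type $\cS$} if, for almost every $t$, there is $S \in \cS$ such that $a_i(t) = \bar u_i(t)$ for all $i \notin S$. A controller is \emph{blind} if it is not told $\cS$ and observes nothing but measurements of the state.
\end{mydef}

The type $\{S\}$ is the malfunction \eqref{eq:split}. Larger families let the fault move between actuators arbitrarily fast. We set
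\begin{equation*}
    r_q(\cS) := \min_{S \in \cS} r_q(S), \qquad T_M^*(\,\cdot\,; \cS) := \max_{S \in \cS} T_M^*(\,\cdot\,; S).
\end{equation*}
Since the fault is free to stay in place, no controller, however well informed, can guarantee a reach time below $T_M^*(\,\cdot\,;\cS)$ or a uniform slowdown below $1/r_q(\cS)$.

\begin{problem}\label{pb:formula}
Determine $r_q(S)$ for system \eqref{eq:nominal} without computing reach times.
\end{problem}

\begin{problem}\label{pb:blind}
Find one blind controller that achieves the slowdown $1/r_q(\cS)$ for all types $\cS$ with $r_q(\cS) > 0$.
\end{problem}

\section{Two Results on Polytopes}\label{sec:polytopes}

For $\eta \in \R^n$, the best rates of progress along $\eta$ that can be guaranteed before and after the malfunction are
\begin{align*}
    H_N(x, \eta) &:= \ip{\eta}{f(x)} + \|B(x)^\top\eta\|_1 + \|C(x)^\top\eta\|_1, \\
    H_M^S(x, \eta) &:= \ip{\eta}{f(x)} + \|B(x)^\top\eta\|_1 - \|C(x)^\top\eta\|_1.
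\end{align*}
The first one is the support function of $F(x)$. The second one defines the convex sets
\begin{equation*}
    Z_S(x) := \big\{z \in \R^n : \ip{\eta}{z} \leq H_M^S(x, \eta) \text{ for all } \eta\big\}, \qquad Z_\cS(x) := \bigcap_{S \in \cS} Z_S(x) \subset F(x).
\end{equation*}
The set $Z_S$ is the Minkowski difference used in \cite{hajek, linear}, and part (i) below is its familiar property. Blind control rests on part (ii).

\begin{prop}\label{prop:absorb}
Let $z \in Z_S(x)$.
\begin{itemize}
    \item[(i)] For every $w \in W_c$ there is $u \in U_c$ with $f(x) + B(x)u + C(x)w = z$.
    \item[(ii)] If $\bar u, a \in \bar U_c$ agree outside $S$, then $z + G(x, \bar u) - G(x, a) \in F(x)$.
\end{itemize}
\end{prop}
\begin{proof}
We omit $x$. The support function of the compact convex set $f + BU_c + Cw$ is at least $H_M^S$, so this set contains $z$. This proves (i). For (ii), let $\bar u_S$ and $a_S$ be the components of $\bar u$ and $a$ indexed by $S$. By (i), $z = f + Bu + Ca_S$ for some $u \in U_c$. Hence $z + C(\bar u_S - a_S) = f + Bu + C\bar u_S \in F$.
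\end{proof}

In words, a controller can ask again for whatever the actuators failed to deliver, add a new velocity $z$, and still obtain an admissible command. It can compute that command from the nominal model alone.

Our second result says that the signs of an optimal command survive small perturbations. In the linear case, let
\begin{equation*}
    \kappa := \max_J \big\|\bar B_J^{-1}\bar B\big\|_\infty \geq 1,
\end{equation*}
where $\bar B_J$ ranges over the invertible $n \times n$ submatrices of $\bar B$. This is a version of a standard condition number of linear programming \cite{VY}, and the first part of the next proof is an error bound of Hoffman's type \cite{hoffman}.

\begin{prop}\label{prop:round}
In the linear case, let $e \in F$ and $\eta \in \R^n$ satisfy $\ip{\eta}{e} = H_N(\eta)$. If $v \in \bar U_c$ and $\kappa\,|e - \bar Bv| < 1$, then $\sign(v_i)\ip{\eta}{b_i} = |\ip{\eta}{b_i}|$ for all $i \in [N]$.
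\end{prop}
\begin{proof}
Among the vectors $\xi$ with $v + \xi \in \bar U_c$ and $\bar B(v + \xi) = e$, choose one minimizing $\|\xi\|_1$. It belongs to the polyhedron
\begin{equation*}
    P := \big\{\xi' : \bar B\xi' = e - \bar Bv,\ \ \xi'_i\xi_i \geq 0 \text{ for all } i,\ \ \xi'_i = 0 \text{ whenever } \xi_i = 0\big\}.
\end{equation*}
Suppose that $P$ has a recession direction $\zeta \neq 0$. For small $s > 0$, each component of $\xi - s\zeta$ lies between $0$ and that of $\xi$. Then $\xi - s\zeta$ is admissible and has a smaller $1$-norm, a contradiction. Thus $P$ is a polytope.

A vertex of $P$ is supported on linearly independent columns, which we complete into an invertible $\bar B_J$. Its nonzero components are those of $\bar B_J^{-1}(e - \bar Bv)$, so its $\infty$-norm is at most $\kappa|e - \bar Bv|$. By convexity, $\|\xi\|_\infty < 1$.

Finally, $\ip{\eta}{\bar B(v + \xi)} = \|\bar B^\top\eta\|_1$ forces $v_i + \xi_i = \sign\ip{\eta}{b_i}$ whenever $\ip{\eta}{b_i} \neq 0$. As $|\xi_i| < 1$, the number $v_i$ has the same sign.
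\end{proof}

\section{Quantitative Resilience}\label{sec:rq}

The reach times of a nonlinear system are rarely explicit. Their worst ratio can nevertheless be read directly from the vector fields, which solves Problem~\ref{pb:formula}.

\begin{theorem}\label{thm:formula}
Under Assumption~\ref{ass}, for every $S \subset [N]$,
\begin{equation}\label{eq:formula}
    r_q(S) = \max\Big\{0,\ \inf\Big\{\frac{H_M^S(x,\eta)}{H_N(x,\eta)} : x \in \Omega,\ \eta \in \R^n,\ H_N(x,\eta) > 0\Big\}\Big\}.
\end{equation}
If $0 < r \leq r_q(S)$, then $H_M^S \geq rH_N \geq 0$ everywhere, and $0 \in rF(x) \subset Z_S(x)$ for all $x \in \Omega$.
\end{theorem}
\begin{proof}
Let $r^*$ be the right-hand side of \eqref{eq:formula}. We first show that $r_q(S) \leq r^*$. Fix $x_0$ and $\eta$ with $H := H_N(x_0, \eta) > 0$, and let $c > \max\{0, H_M^S(x_0, \eta)\}$. Take the constant input $w = -\sign(C(x_0)^\top\eta)$. By continuity, there is a closed ball in $\Omega$ centered at $x_0$ on which $\ip{\eta}{f + Bu + Cw} \leq c$ for all $u \in U_c$. Velocities are bounded on this ball, so no trajectory from $x_0$ leaves it before some time $t_0 > 0$.

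Let $x_t$ be the state of \eqref{eq:nominal} at time $t$ under a constant input attaining $H$. Then $\ip{\eta}{x_t - x_0} = tH + o(t)$. For small $t > 0$ we therefore have
\begin{equation*}
    0 < T_N^*(x_0, x_t) \leq t \qquad \text{and} \qquad T_M^*(x_0, x_t; S) \geq \min\Big\{t_0,\ \frac{tH + o(t)}{c}\Big\}.
\end{equation*}
Letting $t \to 0$ gives $r_q(S) \leq c/H$. The infimum over $c$, $x_0$ and $\eta$ yields $r_q(S) \leq r^*$.

Now let $0 < r \leq r^*$. By Assumption~\ref{ass}, $H_N \geq 0$. Moreover, $H_N(x,\eta) = 0$ only if $\eta$ is orthogonal to $F(x)$, and then $H_M^S(x,\eta) = 0$ as well. Hence $H_M^S \geq rH_N$ everywhere, which means that $rF(x) \subset Z_S(x)$.

Let $\gamma$ be a trajectory of \eqref{eq:nominal} going from $x_0$ to $\xg$ in time $T$. The curve $y(t) := \gamma(rt)$ satisfies $\dot y \in Z_S(y)$ almost everywhere. For any signal $w$, Proposition~\ref{prop:absorb}(i) and Filippov's measurable selection lemma provide a control $u$ for which $y$ solves \eqref{eq:split}. Thus $T_M^* \leq T/r$, and $r_q(S) \geq r$.
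\end{proof}

Without drift, the result takes the form \eqref{eq:source}, which is the case of constant matrices and $p = 1$.

\begin{cor}\label{cor:LP}
If $f = 0$ and $p \geq 1$, then
\begin{equation*}
    r_q(S) = \max\Big\{0, \frac{\lambda^* - 1}{\lambda^* + 1}\Big\}, \qquad \lambda^* := \inf_{x \in \Omega}\ \min_{w \in \{-1,1\}^p}\ \sup_{\upsilon \in U_c}\big\{\lambda : B(x)\upsilon = \lambda C(x)w\big\},
\end{equation*}
where the fraction equals $1$ if $\lambda^* = \infty$.
\end{cor}
\begin{proof}
Let $r \in (0,1)$ and $\lambda := (1+r)/(1-r)$. The inequality $H_M^S \geq rH_N$ reads $\lambda\|C^\top\eta\|_1 \leq \|B^\top\eta\|_1$. It holds for all $x$ and $\eta$ if and only if $\lambda C(x)W_c \subset B(x)U_c$ for all $x$. By convexity, this inclusion need only be checked at the vertices of $W_c$, so it is equivalent to $\lambda \leq \lambda^*$.
\end{proof}

\begin{remark}\label{rmk:assumption}
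Assumption~\ref{ass} excludes little. Suppose that at some $x$ we have $0 \notin F(x)$, that $C(x)$ has a nonzero column $b$, and that $F(x) \not\subset \R b$. Then $r_q(S) = 0$. Indeed, choose $\eta_1 \notin b^\perp$ with $H_N(x,\eta_1) < 0$. The function $H_N(x,\cdot)$ cannot be negative on the whole open half-space bounded by $b^\perp$ that contains $\eta_1$, since this would give $F(x) \subset \R b$. So it vanishes at some $\eta_0$ in that half-space, where $H_M^S < 0$. For small $s > 0$, sublinearity and continuity give $H_N > 0 > H_M^S$ at $\eta_0 - s\eta_1$. We conclude with the inequality $r_q(S) \leq r^*$, whose proof did not use the assumption.
\end{remark}

\section{Blind Control of the Malfunctioning System}\label{sec:blind}

We turn to Problem~\ref{pb:blind}. The state is sampled at the times $t_k := kh$, and we write $x_k := x(t_k)$. At each sample, our controller aims at the farthest point of a nominal path that the \emph{intact} system could reach in one period. Maximizing a path parameter online is the principle of path governors \cite{governor}. We show that this rule finds the best speed for the malfunction at hand, although it never estimates that malfunction.

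\subsection{Nonlinear Systems}

Let $\gamma : [0,T] \to \Omega$ be a trajectory of \eqref{eq:nominal} from $x_0$ to $\xg$, for instance a time-optimal one. Choose $\varrho > 0$ such that the closed $\varrho$-neighborhood of $\gamma([0,T])$ lies in $\Omega$. Let $M > 0$ and $L > 0$ be such that, on this neighborhood, every $G(\cdot, \bar u)$ is bounded by $M$ and is $L$-Lipschitz. At time $t_k$ the controller solves
\begin{equation}\label{eq:controller}
    \tau_k := \max_{\bar u \in \bar U_c}\big\{\tau \in [0,T] : \|x_k + hG(x_k, \bar u) - \gamma(\tau)\| \leq \varepsilon_k\big\}, \qquad \varepsilon_k := 3Mh\big(e^{3Lt_k} - 1\big),
\end{equation}
and holds a maximizer $\bar u_k$ on $[t_k, t_{k+1})$. Nothing in \eqref{eq:controller} depends on the malfunction.

\begin{mydef}
A \emph{traversal of duration $T^*$} for $\cS$ is an absolutely continuous curve $y = \gamma \circ \sigma$ with $\dot y \in Z_\cS(y)$ almost everywhere, where $\sigma : [0,T^*] \to [0,T]$ is continuous, nondecreasing and onto.
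\end{mydef}

Traversals are the motions along $\gamma$ that a controller with readings can impose whatever the undesirable input. The blind controller keeps up with all of them.

\begin{theorem}\label{thm:nonlinear}
Let $r_q(\cS) > 0$, let $T^*$ be the duration of a traversal for $\cS$, and let $h$ satisfy $3Mhe^{3LT^*} \leq \varrho$. Under every malfunction of type $\cS$, problem \eqref{eq:controller} is feasible whenever $t_k \leq T^* + h$, and
\begin{equation*}
    \|x(T^*) - \xg\| \leq 3Me^{3LT^*}\,h.
\end{equation*}
One can always take $T^* = T/r_q(\cS)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:formula}, $\sigma(t) = r_q(\cS)t$ defines a traversal, which proves the last claim. The same theorem gives $0 \in Z_\cS(\xg)$, so we may extend any traversal by $\sigma(t) := T$ for $t \geq T^*$.

We show by induction that \eqref{eq:controller} is feasible and $\tau_k \geq \sigma(t_k)$. This holds for $k = 0$ because $0 \in F(x_0)$. Assume that it holds for some $k$ with $t_k \leq T^*$. Then $\tau_k = \sigma(s_k)$ for some $s_k \geq t_k$, and
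\begin{equation*}
    y(s_k) - x_k = hG(x_k, \bar u_k) + \xi_k, \qquad \|\xi_k\| \leq \varepsilon_k.
\end{equation*}
Let $D_k := \varepsilon_k + 3Mh = 3Mhe^{3Lt_k} \leq \varrho$. During the period the state stays within $\varepsilon_k + 2Mh < \varrho$ of $y(s_k)$, so the bounds $M$ and $L$ apply. The speed of $y$ is also at most $M$. Hence
\begin{equation}\label{eq:close}
    \|x(t_k + s) - y(s_k + s')\| \leq D_k \qquad \text{for all } s, s' \in [0,h].
\end{equation}
Next we write
\begin{equation*}
    y(s_k + h) - x_{k+1} = \xi_k + \int_0^h \Big(\dot y(s_k + s) + G(x_k, \bar u_k) - G\big(x(t_k + s), a(t_k + s)\big)\Big)\, ds.
\end{equation*}
Replace the state in both occurrences of $G$ by $y(s_k + s)$. By \eqref{eq:close}, this changes the integrand by at most $2LD_k$. By Proposition~\ref{prop:absorb}(ii), the new integrand belongs to $F(y(s_k + s))$, which lies within $LD_k$ of $F(x_{k+1})$. As $F(x_{k+1})$ is convex,
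\begin{equation*}
    \operatorname{dist}\big(y(s_k + h) - x_{k+1},\ hF(x_{k+1})\big) \leq \varepsilon_k + 3LhD_k = (1 + 3Lh)D_k - 3Mh \leq \varepsilon_{k+1}.
\end{equation*}
Thus $\sigma(s_k + h)$ is feasible at step $k+1$, and $\tau_{k+1} \geq \sigma(t_{k+1})$. This completes the induction.

For $k = \lfloor T^*/h \rfloor$ we have $T^* \in [t_k, t_{k+1})$ and $y(s_k + h) = \xg$. The estimate then follows from \eqref{eq:close}.
\end{proof}

Repeating the maneuver with shorter periods removes the miss.

\begin{cor}\label{cor:exact}
Assume that $T_N^*(x_0, \xg) < \infty$ and that $T_N^*(x, \xg) \to 0$ as $x \to \xg$. For each $\varepsilon > 0$ there is a blind controller that reaches $\xg$ exactly, in time at most
\begin{equation*}
    \frac{T_N^*(x_0, \xg) + \varepsilon}{r_q(\cS)},
\end{equation*}
under every malfunction of every type $\cS$ with $r_q(\cS) > 0$. Its sampling times accumulate at most at the arrival time.
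\end{cor}
\begin{proof}
Let $\ur$ be the smallest positive value among the finitely many $r_q(S)$, so that $r_q(\cS) \geq \ur$. We proceed in stages $j = 0, 1, \dots$ and stop if a stage ends at $\xg$. Stage $j$ selects a nominal trajectory of duration $T_j$ from the current state to $\xg$, with $T_0 \leq T_N^*(x_0,\xg) + \varepsilon/4$. It runs \eqref{eq:controller} with a period $h_j$ until the first sample at which $\tau_k = T_j$.

If $3Mh_je^{3LT_j/\ur} \leq \varrho$, the previous proof shows that the stage lasts at most $T_j/r_q(\cS) + h_j$. It ends within $3Mh_je^{3L(T_j/\ur + h_j)}$ of $\xg$. Here $M$, $L$ and $\varrho$ are the constants of the selected trajectory. Without knowing $\cS$, we can therefore choose $h_j \leq \varepsilon2^{-j-2}$ so small that the stage ends within $2^{-j}$ of $\xg$, at a state from which $T_{j+1} \leq \varepsilon2^{-j-3}$ is possible.

The total duration is at most $\sum_j (T_j + h_j)/r_q(\cS) \leq (T_N^*(x_0,\xg) + \varepsilon)/r_q(\cS)$. The endpoints of the stages tend to $\xg$, their durations tend to $0$, and velocities are bounded near $\xg$. So the state converges to $\xg$.
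\end{proof}

By the Chow--Rashevskii theorem, the hypotheses hold for smooth bracket-generating driftless systems on a connected $\Omega$. For all these systems, restricting the definition of $r_q$ to blind controllers does not change its value.

\subsection{Linear Systems}

In the linear case the straight segment is an optimal path for every resilient malfunction. This lets us match each individual reach time, and not only the worst ratio.

\begin{prop}\label{prop:segment}
In the linear case, let $d \neq 0$ and $r_q(\cS) > 0$. Then $T^* := T_M^*(d; \cS)$ is positive and finite, and $Z_\cS$ contains the segment from $0$ to $d/T^*$.
\end{prop}
\begin{proof}
We have $|d| \leq T^* \leq |d|/r_q(\cS)$. Let $S \in \cS$ and $\eta \in \R^n$. Theorem~\ref{thm:formula} gives $H_M^S(\eta) \geq 0$. The constant input $w = -\sign(C^\top\eta)$ enforces $\ip{\eta}{\dot x} \leq H_M^S(\eta)$, so $\ip{\eta}{d} \leq T^*H_M^S(\eta)$. Both ends of the segment thus belong to $Z_S$.
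\end{proof}

Here $r_q(S) > 0$ is equivalent to resilience in the sense of \cite{source}. Indeed, if $r_q(S) = 0$, then \eqref{eq:formula} and the compactness of the sphere give $\eta \neq 0$ with $H_M^S(\eta) \leq 0$, and the same constant input makes a half-space unreachable.

We now also allow measurements to arrive $\ell \geq 0$ periods late. Let $\bar u_j$ be the command held on $[t_j, t_{j+1})$. Define the shortfall of period $j$ and the predicted state by
\begin{equation*}
    \Delta_j := \int_{t_j}^{t_{j+1}} \bar B\big(\bar u_j - a(t)\big)\, dt, \qquad \tilde x_k := x_0 + h\sum_{0 \leq j < k} \bar B\bar u_j - \sum_{0 \leq j < k - \ell} \Delta_j,
\end{equation*}
with $\Delta_j := 0$ for $j < 0$. As in a Smith predictor \cite{smith}, $\tilde x_k$ is the last available measurement $x_{\max\{k-\ell,0\}}$ plus the nominal effect of the later commands. The controller takes for $\bar u_k$ a maximizer of the linear program
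\begin{equation}\label{eq:LP}
    \tau_k := \max_{\bar u \in \bar U_c}\big\{\tau \in [0,1] : \tilde x_k + h\bar B\bar u = x_0 + \tau d\big\}.
\end{equation}

\begin{theorem}\label{thm:linear}
In the linear case, let $d \neq 0$, $h > 0$ and $\ell \geq 0$. Under every malfunction of every type $\cS$ with $r_q(\cS) > 0$, the program \eqref{eq:LP} is always feasible, and
\begin{equation*}
    |\xg - x(t)| \leq (\ell + 1)h \qquad \text{for all } t \geq T_M^*(d; \cS).
\end{equation*}
\end{theorem}
\begin{proof}
Let $T^* := T_M^*(d;\cS)$. Propositions~\ref{prop:absorb}(ii) and \ref{prop:segment} show that, for almost every $t \in [t_j, t_{j+1})$,
\begin{equation}\label{eq:inF}
    \mu d + \bar B\big(\bar u_j - a(t)\big) \in F \qquad \text{for all } \mu \in [0, 1/T^*].
\end{equation}
By integration, $sd + \Delta_j \in hF$ for all $s \in [0, h/T^*]$. This also holds for $j < 0$, because $Z_\cS \subset F$.

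Set $\tau_{-1} := 0$. If the programs before step $k$ were feasible, then $\tilde x_k = x_0 + \tau_{k-1}d - \Delta_{k-1-\ell}$. Hence $\tau = \tau_{k-1} + s$ satisfies the equality in \eqref{eq:LP} for every $s \in [0, h/T^*]$. By induction, all the programs are feasible and $\tau_k \geq \min\{1, t_{k+1}/T^*\}$.

Let $t \geq T^*$ with $t \in [t_k, t_{k+1})$. Then $\tau_k = 1$, that is, $\xg = \tilde x_k + h\bar B\bar u_k$. Therefore
\begin{equation*}
    \xg - x(t) = \sum_{j = k-\ell}^{k-1}\Delta_j + \int_{t_k}^t \bar B\big(\bar u_k - a(s)\big)\, ds + (t_{k+1} - t)\bar B\bar u_k.
\end{equation*}
By \eqref{eq:inF} with $\mu = 0$, the first two terms have norms at most $\ell h$ and $t - t_k$. The last one has norm at most $t_{k+1} - t$.
\end{proof}

The bound does not depend on the dimension, the matrix, the distance or the malfunction. Without readings, an error of order $h$ at the sampling times is unavoidable when $C \neq 0$: over one period, the inputs $w$ and $-w$ lead to states at distance $2h|Cw|$.

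\section{Noisy Measurements}\label{sec:noise}

We stay in the linear case. The controller now receives only an estimate $\hat x$ with
\begin{equation}\label{eq:noise}
    |\hat x(t) - x(t)| \leq \delta \qquad \text{for all } t \geq 0.
\end{equation}
Since $|\dot x| \leq 1$, the number $\delta$ can account for the sum of a sampling period, a delay and a sensor error.

Travelling at the optimal speed leaves no spare authority, so one might expect these errors to accumulate with the distance. We prevent this by looking further ahead and then rounding the command. Fix $\ur \in (0,1]$, let $d_1 := d/|d|$ and $\varepsilon := 10\kappa\delta/\ur$. The controller finds a maximizer $v$ of
\begin{equation}\label{eq:round}
    \max_{v \in \bar U_c}\big\{\tau \in \R : \hat x(t) + \varepsilon\bar Bv = x_0 + \tau d_1\big\}, \qquad \text{and commands} \quad \bar u(t) = \sign v.
\end{equation}
If the program is infeasible, the command is arbitrary; we will see that this never occurs. The next theorem covers every trajectory whose command obeys \eqref{eq:round} almost everywhere, in particular those produced by a sampled and held estimate.

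\begin{theorem}\label{thm:noise}
In the linear case, let $d \neq 0$ and $\delta > 0$, and assume \eqref{eq:noise}. Under every malfunction of every type $\cS$ with $r_q(\cS) \geq \ur$, the controller \eqref{eq:round} achieves
\begin{equation*}
    |\xg - x(t)| \leq \frac{10\kappa}{\ur}\,\delta \qquad \text{at some time } t \leq T_M^*(d; \cS).
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that $x_0 = 0$ and $|d| > \varepsilon$. Let $\rho(y) := \min_\tau|\tau d_1 - y|$ be the distance from $y$ to the line $\R d_1$. When $\rho(y) \leq \varepsilon$, define
\begin{equation*}
    \tau(y) := \max\big\{\tau : |\tau d_1 - y| \leq \varepsilon\big\}, \qquad e(y) := \frac{\tau(y)d_1 - y}{\varepsilon}.
\end{equation*}
Then $|e(y)| = 1$. The program in \eqref{eq:round} is feasible exactly when $\rho(\hat x) \leq \varepsilon$, and its maximizers satisfy $\bar Bv = e(\hat x)$.

\emph{Step 1: the state stays near the line.} Let $R := (1 - \ur/2)\varepsilon + \delta$. Since $\ur\varepsilon \geq 10\delta$, we have $R < \varepsilon - \delta$. Consider a time at which $x$ and $\rho(x)$ are differentiable and $R < \rho(x) \leq \varepsilon - \delta$. The program is then feasible. By duality there is $\nu \perp d_1$ with $H_N(\nu) = 1$ and $\ip{\nu}{-x} = \rho(x)$. Because $\rho(y) \geq \ip{\nu}{-y}$ for all $y$, we have $\frac{d}{dt}\rho(x) = -\ip{\nu}{\dot x}$.

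Let $I := \{i : v_i\ip{\nu}{b_i} \leq 0\}$. Then
\begin{equation*}
    1 - \sum_{i \in I}|\ip{\nu}{b_i}| \geq \ip{\nu}{\bar Bv} = \frac{\ip{\nu}{-\hat x}}{\varepsilon} \geq \frac{\rho(x) - \delta}{\varepsilon} \geq 1 - \frac{\ur}{2}.
\end{equation*}
If $S \in \cS$ is the current faulty set, each actuator outside $I \cup S$ contributes $|\ip{\nu}{b_i}|$ to $\ip{\nu}{\dot x}$. Using $H_M^S(\nu) \geq \ur$ from Theorem~\ref{thm:formula}, we get
\begin{equation*}
    \ip{\nu}{\dot x} \geq H_M^S(\nu) - 2\sum_{i \in I}|\ip{\nu}{b_i}| \geq 0.
\end{equation*}
So the absolutely continuous function $\rho(x(t))$, which starts at $0$, never exceeds $R$. It follows that $x(t)$ and $\hat x(t)$ stay in the tube $\mathcal T := \{y : \rho(y) \leq (1 - \ur/4)\varepsilon\}$.

\emph{Step 2: the aiming point is stable.} Let $y \in \mathcal T$ and choose $\eta$ with $\ip{\eta}{e(y)} = H_N(\eta) = 1$. If $\tau_0$ attains the minimum defining $\rho(y)$, then $0 < \tau(y) - \tau_0 \leq 2\varepsilon$ and
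\begin{equation*}
    \big(\tau(y) - \tau_0\big)\ip{\eta}{d_1} \geq \varepsilon - \rho(y) \geq \ur\varepsilon/4.
\end{equation*}
Hence $\ip{\eta}{d_1} \geq \ur/8$. For $y' \in \mathcal T$, the inequality $\ip{\eta}{e(y')} \leq \ip{\eta}{e(y)}$ reads
\begin{equation}\label{eq:super}
    \tau(y') - \tau(y) \leq \frac{\ip{\eta}{y' - y}}{\ip{\eta}{d_1}}.
\end{equation}
Thus $\tau$ is $(8/\ur)$-Lipschitz on $\mathcal T$, and $|e(\hat x) - e(x)| \leq 9\delta/(\ur\varepsilon) < 1/\kappa$.

\emph{Step 3: no speed is lost.} Take the vector $\eta$ of Step 2 for $y = x(t)$. By Proposition~\ref{prop:round}, the command satisfies $\bar u_i\ip{\eta}{b_i} = |\ip{\eta}{b_i}|$ for every $i$. With $T^* := T_M^*(d;\cS)$, Proposition~\ref{prop:segment} then gives $\ip{\eta}{\dot x} \geq H_M^S(\eta) \geq \ip{\eta}{d}/T^*$. Since \eqref{eq:super} is an equality at $y' = y$, for almost every $t$ we have
\begin{equation*}
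    \frac{d}{dt}\tau(x(t)) = \frac{\ip{\eta}{\dot x}}{\ip{\eta}{d_1}} \geq \frac{|d|}{T^*}.
\end{equation*}
As $\tau(x(0)) = \varepsilon < |d|$, there is $t \leq T^*$ with $\tau(x(t)) = |d|$. At that time $|d - x(t)| = \varepsilon$.
\end{proof}

Taking for $\ur$ the smallest positive $r_q(S)$ covers all resilient malfunctions at once. Unlike the constant in Theorem~\ref{thm:linear}, the factor $\kappa$ can be large. The next result shows that no design avoids a large factor, even if the fault has been identified.

\begin{theorem}\label{thm:lower}
For each integer $K \geq 1$ there are a system in the linear case, with $n = 4K + 2$ states and $N = 10K + 4$ actuators, and a set $S$ such that $r_q(S) \geq 1/11$, $\kappa \leq 2^{O(K)}$, and the following holds. For each $\delta > 0$ there is a target such that, against any deterministic causal controller that knows $S$ but observes only $\hat x$, some undesirable input and some estimate satisfying \eqref{eq:noise} enforce
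\begin{equation*}
    |\xg - x(t)| \geq \frac{2^K}{220}\,\delta \qquad \text{for all } t \leq T_M^*(d; S).
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{apx}. For these systems, Theorems~\ref{thm:noise} and \ref{thm:lower} show that the best possible amplification of the noise is $2^{\Theta(N)}$ as $N \to \infty$. A controller with exact readings of $w$ has no miss at all, by Propositions~\ref{prop:absorb}(i) and \ref{prop:segment}. In the linear case, readings can thus improve accuracy greatly, although they do not improve speed.

\section{Examples}\label{sec:examples}

\subsection{A Nonholonomic Integrator}

On $\R^3$, let $X_1 := (1, 0, -x_2)$ and $X_2 := (0, 1, x_1)$. Consider the driftless system whose seven actuators are three copies of $X_1$, three copies of $X_2$, and $b_7 := X_1\cos x_3 + X_2\sin x_3$. Its control matrix has rank two everywhere, so freezing the state gives an uncontrollable linear system, to which the theorem of \cite{source} does not apply.

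We use Corollary~\ref{cor:LP}. For the loss of $b_7$, the program at $x$ has value $3/\max\{|\cos x_3|, |\sin x_3|\}$, so $\lambda^* = 3$ and $r_q = 1/2$. For the loss of one copy of $X_1$, its value is $2 + |\cos x_3|$, so $r_q = 1/3$. The same resilience holds for a copy of $X_2$.

The system is bracket-generating, so Corollary~\ref{cor:exact} applies. Up to an arbitrarily small excess, one blind controller needs at most twice the nominal time if $b_7$ fails. The same controller needs at most three times the nominal time if an attacker moves freely among the seven actuators, holding one at a time.

\subsection{Opinion Dynamics with Drift}

The opinion model of \cite{source} drops a relaxation term in order to be driftless. We restore such a term and consider
\begin{equation*}
    \dot x = -x + \bar B\bar u, \qquad \bar B = \begin{bmatrix} 0.8 & -0.9 & 0.5 & -0.5 & 0 \\ 0.9 & -0.8 & -0.4 & 0.4 & 0.1 \end{bmatrix}, \qquad \Omega = (-R, R)^2,
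\end{equation*}
with $0 < R \leq 5/34$. For the loss of the third channel, the infimum in \eqref{eq:formula} is
\begin{equation*}
    1 - \max_{\eta \neq 0}\frac{2|\ip{\eta}{b_3}|}{\|\bar B^\top\eta\|_1 - R\|\eta\|_1}.
\end{equation*}
The numerator and denominator are linear between consecutive lines spanned by $(9,-8)$, $(8,-9)$, $(4,5)$, $(1,0)$ and $(0,1)$, so it suffices to test these five vectors. The denominator is positive on each, which verifies Assumption~\ref{ass}. The maximum is attained at $(9,-8)$, and
\begin{equation*}
    r_q = \frac{25 - 170R}{179 - 170R}.
\end{equation*}
As $R \to 0$ we recover the value $0.14$ reported in \cite{source}. The quantitative resilience decreases as the range of opinions widens, and it vanishes at $R = 5/34$.

\section{Conclusion and Future Work}

We computed the quantitative resilience of control-affine systems under Assumption~\ref{ass}, and showed that one controller based on the nominal model attains it up to a miss of the order of the sampling period. For linear driftless systems, blind control matches every fully informed reach time, and its miss is proportional to the measurement error.

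Three questions remain open. For nonlinear systems our controller keeps up with the fastest traversal of a chosen path, but we have not studied how to choose the path when the best one depends on the unknown fault. Our noise bounds cover only linear systems. Finally, we do not know whether $\kappa$ in Theorem~\ref{thm:noise} can be replaced by $2^{O(N)}$ for all matrices, using a different controller.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{apx}

In the plane, an evader whose position is known imprecisely can draw away from an equally fast pursuer \cite{rote}. This effect relies on a curved set of velocities. We imitate such a set with few actuators, using a polygon that has exponentially many sides and a short lifted description, as in \cite{BN}. Our description comes from the tent-map expansion of the parabola \cite{yarotsky}. The faulty actuators then reveal their direction gradually through a martingale, a device from games with incomplete information \cite{AM}.

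Let $p := 3K + 1$ and write $g = (g_0, \dots, g_K, s_1, \dots, s_K, s'_1, \dots, s'_K) \in [0,1]^p$. Denote by $Ag = c$ the $2K$ equations
\begin{equation*}
    g_j + 2s_j - 2g_{j-1} = 0, \qquad g_j + 2s'_j + 2g_{j-1} = 2, \qquad j \in [K].
\end{equation*}
For $\theta \in [0,1]$, define the linear form
\begin{equation*}
    \chi_\theta(g) := (2\theta - 1)g_0 + \sum_{j=1}^K 4^{-j}g_j, \qquad \text{so that} \quad \chi_\theta = (1 - \theta)\chi_0 + \theta\chi_1.
\end{equation*}

\begin{lemma}\label{lem:tent}
(i) For all $g \in [0,1]^p$ and $\theta \in [0,1]$, we have $\chi_\theta(g) \leq \theta^2 + \|Ag - c\|_\infty$.

(ii) For each $\theta \in [0,1] \cap 2^{-K}\mathbb Z$ there is $g^\theta \in [0,1]^p$ with $Ag^\theta = c$ and $\chi_{\theta'}(g^\theta) = 2\theta'\theta - \theta^2$ for all $\theta' \in [0,1]$.
\end{lemma}
\begin{proof}
Let $\phi(s) := s(1-s)$, $\psi(s) := s + \phi(s)$ and $\Lambda(s) := \min\{2s, 2 - 2s\}$. On $[0,1]$, the function $\psi$ is increasing and $2$-Lipschitz, and $\psi \circ \Lambda = 4\phi$.

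With $\beta := \|Ag - c\|_\infty$ we have $g_j \leq \Lambda(g_{j-1}) + \beta$, hence $g_j + \phi(g_j) \leq 4\phi(g_{j-1}) + 2\beta$. Multiplying by $4^{-j}$ and summing gives
\begin{equation}\label{eq:tent}
    \sum_{j=1}^K 4^{-j}g_j + 4^{-K}\phi(g_K) \leq \phi(g_0) + \beta.
\end{equation}
Therefore $\chi_\theta(g) \leq 2\theta g_0 - g_0^2 + \beta \leq \theta^2 + \beta$, which is (i).

For (ii), take $g_0 = \theta$ and $g_j = \Lambda(g_{j-1})$. The equations then determine $s_j, s'_j \in [0,1]$. Now \eqref{eq:tent} is an equality with $\beta = 0$, and $\phi(g_K) = 0$ because $g_K \in \{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the system.} Let $J := 4^K$ and $\alpha := 1/(2J)$. Define $C \in \R^{n \times p}$ and $\bar B$ by
\begin{equation*}
    Cg := \big(\alpha\chi_0(g),\ \alpha\chi_1(g),\ Ag,\ -Ag\big), \qquad \bar B := [\,I_n\ \ C\ \ C\,],
\end{equation*}
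and let $S$ index the last $p$ columns. Since $\|C\|_\infty \leq 5$, we have
\begin{equation*}
    H_M^S(\eta) = \|\eta\|_1, \qquad H_N(\eta) \leq 11\|\eta\|_1, \qquad \tfrac{1}{11}\|y\|_\infty \leq |y| \leq \|y\|_\infty.
\end{equation*}
Theorem~\ref{thm:formula} gives $r_q(S) \geq 1/11$.

Up to sign, a nonzero $n \times n$ minor of $\bar B$ is $1$ or a minor of $C$. Its absolute value is at most $5^n$ by Hadamard's inequality. It is at least $2^{-8K-2}$, because the first two rows of $C$ have entries in $2^{-4K-1}\mathbb Z$ and the other rows have integer entries. Cramer's rule yields $\kappa \leq N5^n2^{8K+2} = 2^{O(K)}$.

Set
\begin{equation*}
    \Theta := \frac{2^K\delta}{4\alpha}, \qquad D := \frac{2^K\delta}{20}, \qquad T := 11J\Theta + D, \qquad x_0 := 0, \qquad \xg := T\mathbf 1.
\end{equation*}
Then $T_M^*(d;S) = T$. Indeed, a controller with readings can cancel $w$ with the healthy copy of $C$, while a suitable constant $w$ keeps the rate of the first coordinate at most $1$.

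Write the input of the healthy copy of $C$ as $2g^u - \mathbf 1$ and the undesirable input as $w = \mathbf 1 - 2g^w$, with $g^u(t), g^w(t) \in [0,1]^p$. Componentwise,
\begin{equation}\label{eq:lag}
    x(t) \leq t\mathbf 1 - E(t), \qquad \text{where} \quad E(t) := 2C\int_0^t \big(g^w(s) - g^u(s)\big)\, ds.
\end{equation}

The controller knows its own input, so observing $\hat x$ amounts to observing $\omega(t) := \hat x(t) - \int_0^t Bu(s)\,ds$. We allow as a controller any map $\omega \mapsto u$ such that $u$ on $[0,t)$ is determined, almost everywhere, by $\omega$ on $[0,t)$. This includes every well-posed deterministic causal feedback of $\hat x$.

\emph{Step 2: a hidden random walk.} Let $\theta_0 := 1/2$, and let $\theta_1, \dots, \theta_J$ be the symmetric random walk with steps $\pm2^{-K}$, absorbed at $0$ and $1$. If $\pi$ is the probability that it is not absorbed by step $J$, then $\Var\theta_J \geq J4^{-K}\pi = \pi$ and $\Var\theta_J \geq (1 - \pi)/4$. Hence $\Var\theta_J \geq 1/5$.

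During phase $j \in [J]$, that is, for $t \in [(j-1)\Theta, j\Theta)$, we take
\begin{equation*}
    g^w(t) := g^{\theta_j}, \qquad \hat x(t) := x(t) + 2\big(t - (j-1)\Theta\big)\,C\big(g^{\theta_j} - g^{\theta_{j-1}}\big).
\end{equation*}
By Lemma~\ref{lem:tent}(ii), only the first two components of $\hat x - x$ can be nonzero. They are bounded by $4\alpha\Theta2^{-K} = \delta$, so \eqref{eq:noise} holds.

During phase $j$, the signal $\omega$ evolves as if $g^w$ were still equal to $g^{\theta_{j-1}}$. The average $\bar g_j \in [0,1]^p$ of $g^u$ over this phase thus depends only on $\theta_0, \dots, \theta_{j-1}$.

\emph{Step 3: some component of $E$ reaches $D$.} Suppose, for a contradiction, that $E_i(j\Theta) < D$ for all $i \in [n]$, all $j \in [J]$ and all realizations of the walk. Since $C$ contains the rows of both $A$ and $-A$, the corresponding components of $E(j\Theta)$ lie in $(-D, D)$. Their increments over phase $j$ are $\pm2\Theta(c - A\bar g_j)$, so $\|A\bar g_j - c\|_\infty \leq D/\Theta$.

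The form $\chi_\theta$ is affine in $\theta$ and the walk is a martingale. Conditioning, and then applying Lemma~\ref{lem:tent}, gives
\begin{align*}
    D &> \mathbb E\big[(1 - \theta_J)E_1(J\Theta) + \theta_JE_2(J\Theta)\big]
      = 2\alpha\Theta\sum_{j=1}^J \mathbb E\big[\chi_{\theta_J}(g^{\theta_j}) - \chi_{\theta_J}(\bar g_j)\big] \\
      &= 2\alpha\Theta\sum_{j=1}^J \mathbb E\big[\chi_{\theta_j}(g^{\theta_j}) - \chi_{\theta_{j-1}}(\bar g_j)\big]
      \geq 2\alpha\Theta\sum_{j=1}^J \Big(\mathbb E\theta_j^2 - \mathbb E\theta_{j-1}^2 - \frac{D}{\Theta}\Big) \\
      &= 2\alpha\Theta\Var\theta_J - D \geq \frac{2^K\delta}{10} - D = D.
\end{align*}
This is impossible. So for some realization, some $i$ and some $t_* \leq J\Theta$, we have $E_i(t_*) \geq D$.

\emph{Step 4: conclusion.} Follow this realization until $t_*$. Afterwards, set $\hat x = x$ and let $g^w$ be a maximizer of $(Cg)_i$ over $[0,1]^p$. By causality, the trajectory before $t_*$ is unchanged. After $t_*$ the function $E_i$ is nondecreasing, so \eqref{eq:lag} gives $x_i(t) \leq T - D$ on $[t_*, T]$. Before $t_*$, we have $x_i(t) \leq 11J\Theta = T - D$. Hence $|\xg - x(t)| \geq D/11 = 2^K\delta/220$ for all $t \in [0,T]$.
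\end{proof}

\end{document}
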